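\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\Oc}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\fPF}{\mathbf{f}_{\rm PF}}
\newcommand{\ui}{\bu_{\rm init}}
\newcommand{\LS}{\operatorname{LS}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\GR}{\mathrm{GR}}

\title{SWELL: Uniform Pareto Front Traversal\\ without a Discretization Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear scalarization turns a bi-objective problem into a family of single-objective problems, but evenly spaced weights need not give evenly spaced solutions. The SURF algorithm of Jiang, Huang, and Chen steers $N+1$ weights toward uniform coverage of the Pareto front (PF). Its guarantee stops at an $\Oc(N^{-2})$ floor for the arc-length distribution and an $\Oc(N^{-1})$ floor for relative spacing. It also requires a smooth, nondegenerate solution path and a large $N$. The guarantee for its successor SURFACE has a floor as well. We propose \textbf{SWELL} (\textbf{S}teering \textbf{W}eights to \textbf{E}qual-\textbf{L}ength \textbf{L}inks), which converges linearly to exactly equal spacing for every $N\ge2$. Hidden strong convexity suffices, so active constraints may change and the traversal speed may vanish. SWELL reaches relative spacing error $\varepsilon$ with $\Oc(N\log(N/\varepsilon))$ warm-started solver calls, each of which only reduces an optimality gap by a fixed factor. For $\varepsilon\le(9N)^{-2}$, this order is optimal among deterministic scalarization wrappers, even those with an exact solver. For arc-length targets and a large budget of $Q$ solves, we show that the optimal position error is $\Theta(Q^{-2})$ without smoothness and $\Theta(Q^{-3})$ with the smoothness assumed by SURF.
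\end{abstract}

\section{Introduction}

A decision maker facing two competing objectives $\h=(h_1,h_2):\U\to\R^2$ often wants a short menu of solutions spread evenly over the Pareto front (PF). A convenient source of such solutions is linear scalarization (LS),
\[
\bu_w^*\in\arg\min_{\bu\in\U}\big\{\LS(\bu;w):=wh_1(\bu)+(1-w)h_2(\bu)\big\},\qquad w\in[0,1],
\]
because any single-objective solver can be reused. The path $\fPF(w):=\h(\bu_w^*)$ moves along the PF at an unknown and uneven speed. Let $s(w)$ be its length up to weight $w$, let $S:=s(1)$, and let $\Phi:=s/S$ be the arc-length cumulative distribution function (CDF).

Jiang, Huang, and Chen~\cite{surf} introduced SURF, which alternates between solving at $N+1$ weights and re-estimating $\Phi$. Their Theorem~1 proves linear convergence of the CDF error to an $\Oc(N^{-2})$ floor. They deduce that the coefficient of variation (CV) of the distances between neighboring solutions is $\Oc(N^{-1})$ after $\Oc(N\log^2N)$ inner steps. The theorem assumes hidden strong convexity, a fixed regular active set, a Lipschitz Hessian, and a traversal speed bounded away from zero. It also needs $N=\Omega(\kappa^{3/2})$ for a geometric condition number $\kappa$. Yet the menu size is chosen by the user, and it is as small as $N=5$ in their experiments. At a fixed $N$, more computation does not lower the floor. We therefore ask:
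\begin{center}
\emph{Can a menu of \textbf{any given size} be made \textbf{arbitrarily uniform}, and at what cost?}
\end{center}

We show that it can. The cost has the same order as running a linearly convergent solver at $N+1$ weights known in advance. The reason is that equal distances between neighbors depend on the PF only at the $N+1$ target points, whereas $\Phi$ depends on all of it. A convex model of the PF with error $\delta$ at the targets confines them to windows of total length $\Oc(N^2\delta)$. Since the whole PF turns through at most a right angle, $\Oc(N)$ further solves halve the model error in those windows, whatever the value of $\delta$. Our contributions are as follows.

\begin{enumerate}[leftmargin=*,align=left]
\item[\textbf{C1) PF geometry without smoothness.}] Section~\ref{sec:geometry} shows that equally spaced points on a convex PF are unique and stable, with a constant that depends only on $N$.
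\item[\textbf{C2) SWELL algorithm with no error floor.}] Section~\ref{sec:swell} gives a wrapper that converges linearly to these points for every $N\ge2$ (Theorem~\ref{thm:main}). It needs neither Assumption~2 nor Assumption~3 of~\cite{surf}. It thus covers active-set changes and vanishing speed, which were left open there.
\item[\textbf{C3) Arc-length guarantees and optimality.}] Section~\ref{sec:arc} improves the earlier bounds in their own arc-length error measures (Theorem~\ref{thm:arc}) and proves matching lower bounds (Theorem~\ref{thm:lower}).
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
\toprule
& SURF~\cite{surf} & SURFACE~\cite{surface} & This paper\\
\midrule
Path $\fPF$ & $C^{1,1}$, speed $>0$ & $C^{2,1}$, speed $>0$ & may have kinks or stall\\
Menu size $N$ & $\Omega(\kappa^{3/2})$ & $\Omega(\kappa^{3/2})$ & any $N\ge2$\\
Spacing CV & $\Oc(N^{-1})$ & $\Oc(N^{-2})^\dagger$ & $0$\\
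Arc-mass residual $\mathcal R$ & $\Oc(N^{-1})^\dagger$ & $\Oc(N^{-2})$ & $\frac12(NT)^{-2}$\\
$\max_n|\Phi(w_n)-n/N|$ & $\Oc(N^{-2})^\dagger$ & $\Oc(N^{-2})^\dagger$ & $\frac12(NT)^{-2}$, \ $\Oc((NT)^{-3})^*$\\
Uniform CDF error & $\Oc(N^{-2})$ & $\Oc(N^{-2})^\dagger$ & $\Oc((NT)^{-2})^*$\\
\bottomrule
\end{tabular}
\caption{Bi-objective guarantees after $\Oc(NT)$ solves, omitting terms that decay geometrically in $T$. The last column assumes hidden strong convexity and combines Theorem~\ref{thm:main} (CV) with Theorem~\ref{thm:arc} (last three rows). Each earlier paper defines its own $\kappa$. $^\dagger$Implied by the stated result. $^*$When $\Phi'$ is Lipschitz, as it is under the assumptions of SURF.}
\label{tab:compare}
\end{table}

\paragraph{Related Work.}
The closest results are SURF and its successor SURFACE~\cite{surface}, compared in Table~\ref{tab:compare}. SURFACE handles $M$ objectives, Tchebycheff scalarization, and nonuniform preferences. For $C^{3,1}$ data and a nondegenerate path, it converges to an $\Oc(N^{-2/(M-1)})$ floor. We improve on both for uniform coverage by bi-objective LS, using new wrappers. Equal distances between neighbors were proposed as a goal by Pereyra~\cite{pereyra} and by Pereyra, Saunders, and Castillo~\cite{psc}, who impose them as constraints on the subproblems. Such partitions exist on every continuous curve~\cite{lopez}. Related equidistribution iterations are analyzed in~\cite{xu}, and high-order length estimation for smooth curves in~\cite{noakes}.

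Several of our tools have earlier sources. The coordinate $h_2-h_1$ is used for $\ell_1$ spacing in~\cite{emmerich}. Our exact-solver variant localizes the slope-bisection rule of the Sandwich algorithm~\cite{rote} and uses the counting argument familiar from that literature. Measuring cost in weighted-sum solves follows~\cite{chord}. Those two works approximate the curve and do not control spacing. Our refinement step is an error-tolerant section search in the spirit of~\cite{kiefer,agarwal}. The lower bounds adapt the resisting-oracle~\cite{ny} and bump-function~\cite{novak} methods.

\paragraph{Notation.}
The norm $\|\cdot\|$ is Euclidean, and $|I|$ is the length of an interval $I$. For a menu $\{(w_n,\bu_n)\}_{n=0}^N$, the \emph{chords} are $c_n=\|\h(\bu_n)-\h(\bu_{n-1})\|$. As in~\cite{surf}, $\CV=\mathrm{std}(c_n)/\mathrm{mean}(c_n)$, and the gap ratio is $\GR=\max_nc_n/\min_nc_n$. The residual of~\cite{surface} is $\mathcal R=\max_n|N(\Phi(w_n)-\Phi(w_{n-1}))-1|$. We write $\rho(w)=\sqrt{w^2+(1-w)^2}$, and define $\theta(w)\in[0,\pi/2]$ by $(\cos\theta,\sin\theta)=(1-w,w)/\rho(w)$. The corresponding unit tangent is $\tau(\theta)=(-\cos\theta,\sin\theta)$.

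\section{Pareto Front Geometry without Smoothness}\label{sec:geometry}

We describe the problem entirely through objective values. Let $V(w):=\min_{\bu}\LS(\bu;w)$, which is concave, and let $\gap(\bu;w):=\LS(\bu;w)-V(w)$. Define
\[
\omega(\delta):=\sup\big\{\|\h(\bu)-\h(\bu')\|:\ \gap(\bu;w)\le\delta\text{ and }\gap(\bu';w)\le\delta\text{ for some }w\in[0,1]\big\}.
\]

\begin{assumption}[Well-posed scalarization]\label{as:posed}
Every LS problem has a minimizer, $\omega(\delta)\to0$ as $\delta\downarrow0$, and the PF is not a single point.
\end{assumption}

For a PF with more than one point, this follows from Assumption~1 of~\cite{surf}, which we call \emph{hidden strong convexity}. It states that $\h=\mathbf f\circ g$ for a bijection $g$, where each $f_m$ is $\mu$-strongly convex on $g(\U)$ and $C^2$ on an open superset, and that the hidden Pareto set lies in a compact subset of $g(\U)$. Indeed, $\bx=g(\bu)$ then satisfies $\|\bx-\bx_w^*\|^2\le2\gap(\bu;w)/\mu$, and the Jacobian of $\mathbf f$ has norm at most some $G$ near that compact set. Hence
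\begin{equation}\label{eq:hidden}
\omega(\delta)\le G\sqrt{8\delta/\mu}\qquad\text{for all sufficiently small }\delta.
\end{equation}

We locate points by $z(\bu):=h_2(\bu)-h_1(\bu)$, so that $\LS(\bu;w)=h_2(\bu)-wz(\bu)$. Write $z^*(w):=z(\bu_w^*)$ and, for $z\in\R$,
\[
\psi(z):=\max_{w\in[0,1]}\{V(w)+wz\},\qquad P(z):=(\psi(z)-z,\ \psi(z)).
\]

\begin{lemma}[The PF as a convex graph]\label{lem:graph}
Under Assumption~\ref{as:posed}, for all $\bu$, $w$, and $w'$,
\begin{align}
\h(\bu)&=P(z(\bu))+(1,1)\min_{v\in[0,1]}\gap(\bu;v),\label{eq:lift}\\
\gap(\bu_w^*;w')+\gap(\bu_{w'}^*;w)&=(w'-w)(z^*(w')-z^*(w)).\label{eq:area}
\end{align}
The map $z^*$ is continuous and nondecreasing, $\fPF=P\circ z^*$, and the PF equals $P([z^*(0),z^*(1)])$. Moreover, $d\fPF=\tau(\theta(w))\,ds$ as Stieltjes measures.
\end{lemma}

Call $\phi:\R\to\R$ a \emph{profile} if it is convex with slopes in $[0,1]$, and put $P_\phi(z):=(\phi(z)-z,\phi(z))$. Both $\psi$ and our models of it are profiles. The coordinates of $P_\phi$ are monotone and $z$ is its $\ell_1$ arc length. Therefore, between positions $z<z'$,
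\begin{equation}\label{eq:norms}
(z'-z)/\sqrt2\ \le\ \text{chord length}\ \le\ \text{arc length}\ \le\ z'-z.
\end{equation}

\begin{lemma}[Stability of equal spacing]\label{lem:stable}
Let $\phi$ be a profile and $a<b$. There is a unique \emph{equal-chord partition} $a=\zeta_0<\dots<\zeta_N=b$, meaning that $\|P_\phi(\zeta_n)-P_\phi(\zeta_{n-1})\|$ does not depend on $n$. Furthermore:
\begin{enumerate}[label=(\roman*)]
\item If $a=z_0\le\dots\le z_N=b$ has chords $c_1,\dots,c_N$ on $P_\phi$, then the arc between $P_\phi(z_n)$ and $P_\phi(\zeta_n)$ has length at most $2N(\max_jc_j-\min_jc_j)$ for every $n$.
\item If $\hat\phi$ is a profile and the $N+1$ numbers $\hat\phi(\zeta_n)-\phi(\zeta_n)$ lie in an interval of length $E$, then the equal-chord partition of $[a,b]$ for $\hat\phi$ satisfies $|\hat\zeta_n-\zeta_n|\le8NE$ for every $n$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:geometry}. Our targets are the points $P_n^*:=P(\zeta_n^*)$, where $(\zeta_n^*)$ is the equal-chord partition of $[z^*(0),z^*(1)]$ for $\psi$. They include both ends of the PF and have $\CV=0$ and $\GR=1$. By part (ii), a model needs to be accurate only at these points in order to locate them.

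\section{SWELL: Algorithm for Steering Weights to Equal-Length Links}\label{sec:swell}

SWELL sees the problem only through the objective vectors of a starting point $\ui$ and of the solutions returned by an inner solver.

\begin{assumption}[Inner solver]\label{as:solver}
A \emph{call} $\bu'=\textsc{InnerSolver}(w,\bu,\delta)$, with warm start $\bu$ and tolerance $\delta>0$, satisfies $\gap(\bu';w)\le\frac1{64}\max\{\gap(\bu;w),\delta\}$.
\end{assumption}

The wrapper uses one problem constant. It is any $R$ with $h_m(\bu)-\min h_m\le R$ for $m\in\{1,2\}$ and $\bu\in\{\ui,\bu_0^*,\bu_1^*\}$, and it enters the cost only through a logarithm.

Divide $[0,1]$ into $N$ closed \emph{sectors} of length $1/N$. At accuracy $\delta$, SWELL stores \emph{slots} $(Z,B,J,\bu)$. Here $Z$ is a closed interval of positions with $|Z|=N\delta/8$, called a \emph{cell}, and $B$ is a sector. The nondegenerate closed interval $J\subseteq B$ brackets the weights in $B$ best suited to $Z$, and $\bu$ is a warm start. Since $|Z||B|=\delta/8$, one bracket can serve all positions in $Z$. With $w_J$ the midpoint of $J$, the \emph{line} of the slot is
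\[
\ell(z):=\LS(\bu;w_J)+w_Jz .
\]
Algorithm~\ref{alg:swell} takes the maximum of these lines as its model of $\psi$ and computes equally spaced points on the model. It then discards the slots that cannot matter and refines the others by Algorithm~\ref{alg:refine}.

\begin{algorithm}[t]
\caption{SWELL}\label{alg:swell}
\begin{algorithmic}[1]
\Require Number of segments $N\ge2$, rounds $T\ge1$, start $\ui$, bound $R$. Set $\delta_t=16R\,2^{-t}$.
\State $Z_0\gets[z(\ui)-NR,\ z(\ui)+NR]$ and $\mathcal S_0\gets\{(Z_0,B,B,\ui):B\text{ is a sector}\}$.
\State For $w\in\{0,1\}$, obtain $\bu^w$ from $\ui$ by $T$ successive calls at weight $w$ with tolerance $\delta_T$.
\State Let $a,b$ be the projections of $z(\bu^0),z(\bu^1)$ onto $Z_0$. If $a\ge b$, return $N+1$ copies of $(0,\bu^0)$.
\For{$t=0,\dots,T$}
\State Let $\phi_t$ be the maximum of the lines of the slots in $\mathcal S_t$.
\State Compute the equal-chord partition $(\hat\zeta_n^{(t)})_{n=0}^N$ of $[a,b]$ for $\phi_t$. If $t=T$, exit the loop.
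\State Keep a slot if $Z$ is within distance $48N\delta_t$ of some $\hat\zeta_n^{(t)}$ and $\ell(z)\ge\phi_t(z)-6\delta_t$ for some $z\in Z$.\label{line:keep}
\State Let $\mathcal S_{t+1}$ consist of the outputs of \textsc{Refine}$(\text{slot},\delta_t)$ over the kept slots.
\EndFor
\Ensure For each $n$, the pair $(w_n,\bu_n):=(w_J,\bu)$ of a slot in $\mathcal S_T$ that minimizes $|z(\bu)-\hat\zeta_n^{(T)}|$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{Refine}$((Z,B,J,\bu),\delta)$}\label{alg:refine}
\begin{algorithmic}[1]
\State Let $v_0<\dots<v_{72}$ divide $J$ into $72$ equal steps, and set $\bu_i'\gets\textsc{InnerSolver}(v_i,\bu,\delta)$.
\For{each closed half $Z'$ of $Z$, with midpoint $c$}
\State Set $y_i\gets\LS(\bu_i';v_i)+v_ic$. Call $i$ \emph{good} if $y_i\ge\max_jy_j-\delta/4$.
\State Let $i^-,i^+$ be the smallest and largest good indices, and $m\gets\lfloor(i^-+i^+)/2\rfloor$.
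\State Output $(Z',B,J',\bu_m')$, where $J'=[v_{\max\{i^--1,0\}},\ v_{\min\{i^++1,72\}}]$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Convergence Analysis.}
Set $\epsilon_T:=80R\,2^{-T}$ and $E_T:=20N(\epsilon_T+\omega(\epsilon_T))$. For every fixed $N$, both tend to zero as $T$ grows.

\begin{theorem}[Convergence of SWELL]\label{thm:main}
Under Assumptions~\ref{as:posed} and~\ref{as:solver}, let $N\ge2$ and $T\ge1$. Algorithm~\ref{alg:swell} makes $\Oc(NT)$ calls, with an absolute implied constant, in $2T$ parallel batches. Its output satisfies
\begin{equation}\label{eq:main}
\gap(\bu_n;w_n)\le\epsilon_T,\qquad\|\h(\bu_n)-P_n^*\|\le E_T,\qquad n=0,\dots,N.
\end{equation}
Whenever $12NE_T\le S$, it follows that
\begin{equation}\label{eq:cv}
\max\{\CV,\ \GR-1\}\le12NE_T/S.
\end{equation}
In particular, under hidden strong convexity, $\CV\le\varepsilon$ and $\GR\le1+\varepsilon$ hold for any $\varepsilon\in(0,1]$ after $T=2\log_2(N^2/\varepsilon)+\Oc(1)$ rounds, that is, after $\Oc(N\log(N/\varepsilon))$ calls. With an exact solver, a simpler variant achieves \eqref{eq:main} and \eqref{eq:cv} with at most $5NT+2$ solves.
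\end{theorem}

\begin{remark}[Cost of one call]
If the optimality gap of the solver decreases linearly, a call takes a number of steps independent of $N$ and $\varepsilon$. This includes projected gradient descent as analyzed in~\cite[Appendix~D.2]{surf}. SWELL then reaches $\CV\le N^{-k}$, for any fixed $k$, in $\Oc(N\log N)$ inner steps. SURF's bound is $\Oc(N\log^2N)$ steps for $\CV=\Oc(N^{-1})$.

Theorem~1 of~\cite{surf} is phrased for solvers that contract the hidden distance to the minimizer by a factor $\eta_K\to0$ in $K$ steps. Any such solver also satisfies Assumption~\ref{as:solver}, since it can be run from $\ui$ long enough for the gap to fall below $\delta/64$. When $\eta_K$ is geometric, this takes $\Oc(T)$ steps per call.
\end{remark}

The proof is in Appendix~\ref{app:swell}. Problem constants affect only the additive $\Oc(1)$ term in $T$, and only logarithmically. The main difficulty is that a call may start far from its optimum, so its returned value may be inaccurate. We show that this happens only at weights that are far from the best in their sector, where a constant-factor improvement is enough to reject them.

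\section{Arc-Length Targets and Lower Bounds}\label{sec:arc}

We next consider prescribed arc-length positions $0=q_0<\dots<q_N=1$, which do depend on the whole PF. In this section, a \emph{solve} at $w$ returns a point with gap at most $\epsilon_T$. It takes at most $T$ calls from $\ui$.

The weight of a solution reveals the tangent of the PF there, so length can be measured by projecting onto known directions. Given $Q\ge1$, let $\bar\bu_0,\dots,\bar\bu_Q$ be solves at the weights $\bar w_i$ with $\theta(\bar w_i)=i\pi/(2Q)$, and put $\tau_i:=\tau((i+\frac12)\pi/(2Q))$. For a solve $\bu$ at $w\in[\bar w_i,\bar w_{i+1}]$, define
\begin{equation}\label{eq:sigma}
\hat\sigma(w):=\sum_{j<i}\langle\tau_j,\h(\bar\bu_{j+1})-\h(\bar\bu_j)\rangle+\langle\tau_i,\h(\bu)-\h(\bar\bu_i)\rangle .
\end{equation}
Set $w_0=0$ and $w_N=1$. For each other $n$, bisect $[0,1]$ a total of $T$ times, keeping the right half exactly when the midpoint $w$ has $\hat\sigma(w)\le q_n\hat\sigma(1)$. Let $w_n$ be the left end of the final interval. Finally, let $\hat\Phi$ be the piecewise-linear interpolant of the values $\hat\sigma(\bar w_i)/\hat\sigma(1)$, clipped to $[0,1]$. If $\hat\sigma(1)\le0$, take $\hat\Phi(w)=w$.

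\begin{theorem}[Arc-length accuracy]\label{thm:arc}
Under Assumption~\ref{as:posed}, this procedure uses at most $Q+NT+1$ solves. With $\nu:=40\,\omega(\epsilon_T)/S$, it achieves
\[
\max_n|\Phi(w_n)-q_n|\le\frac1{2Q^2}+\nu,\qquad\text{and, if }q_n=\frac nN,\qquad\mathcal R\le\frac1{2Q^2}+N\nu .
\]
If $\Phi$ has an $l$-Lipschitz derivative, then also
\[
\max_n|\Phi(w_n)-q_n|\le\frac{3(1+l)}{Q^3}+\nu,\qquad\|\hat\Phi-\Phi\|_\infty\le\frac{1+l}{2Q^2}+\nu .
\]
\end{theorem}

The proof is in Appendix~\ref{app:arc}. To compare with SURF directly, take $Q=NT$, so that the number of solves has the same order as in $T$ rounds of SURF. Under hidden strong convexity and Lipschitz $\Phi'$, the error measure of~\cite[Theorem~1]{surf} then satisfies
\[
\|\hat\Phi-\Phi\|_\infty+N\max_n\|\bx_n-\bx_{w_n}^*\|\le\frac{1+l}{2(NT)^2}+\Oc(N2^{-T/2}).
\]
The right side tends to zero at every fixed $N$ and involves no lower bound on the speed. Moreover, inner errors enter $\hat\Phi$ with a constant factor, where the analysis of SURF has the factor $\Theta(N)$.

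\paragraph{Optimality.}
A \emph{wrapper} is a deterministic algorithm that adaptively chooses weights $w$ and receives the exact $\bu_w^*$ and $\h(\bu_w^*)$. Let $\mathcal W$ be the set of $C^\infty$ functions $W:\R\to\R$ with $\frac12\le W''\le\frac32$ and $W(w)=w^2/2$ outside $(0,1)$. With $W^\star$ the convex conjugate, each $W\in\mathcal W$ defines the problem
\begin{equation}\label{eq:family}
\U=\R,\qquad h_1(u)=W^\star(u)-u,\qquad h_2(u)=W^\star(u).
\end{equation}
These objectives are $\frac23$-strongly convex and $2$-smooth, and they satisfy all three assumptions of~\cite{surf}.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $\lambda\in(0,1)$ and $c,l_0>0$ with the following property. For every wrapper making at most $Q\ge1$ solves, each statement below holds on some problem~\eqref{eq:family}.
\begin{enumerate}[label=(\roman*)]
\item If the wrapper outputs received solutions with weights $0=w_0\le\dots\le w_N=1$, where $N\ge2$, then $\GR-1\ge\lambda^{Q/(N-1)}/(9N)$.
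\item If it outputs a weight $w$ for a target $q\in[\frac13,\frac23]$, then $|\Phi(w)-q|\ge cQ^{-2}$. Among problems with $l_0$-Lipschitz $\Phi'$, the bound is $cQ^{-3}$.
\item If it outputs an estimate $\hat\Phi$, then $\|\hat\Phi-\Phi\|_\infty\ge cQ^{-2}$, even among problems with $l_0$-Lipschitz $\Phi'$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By (i), reaching $\GR\le1+\varepsilon$ with $\varepsilon\le(9N)^{-2}$ takes $\Omega(N\log(N/\varepsilon))$ exact solves, which matches Theorem~\ref{thm:main}. Parts (ii) and (iii) match Theorem~\ref{thm:arc} when $T$ is a large multiple of $\log Q$ and $Q\ge NT$. Part (iii) also identifies the sense in which the floor of~\cite{surf} is unavoidable. It limits the recovery of the whole function $\Phi$ from $N+1$ solves, but it does not limit the uniformity of a menu with $N+1$ entries.

\section{Conclusion}

For bi-objective LS, uniform coverage requires neither an error floor, nor a smooth solution path, nor a large menu. Under hidden strong convexity, equal distances can be reached to accuracy $\varepsilon$ with $\Oc(N\log(N/\varepsilon))$ inexact solver calls. Equal arc lengths cost a power of $1/\varepsilon$, because they require integrating over the whole PF. We determined the optimal order in both cases. Obtaining comparable guarantees for more objectives and for nonconvex fronts is a natural next step.

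\appendix

\section{Geometry Analysis Details}\label{app:geometry}

\subsection{Proof of Lemma~\ref{lem:graph}}

Since $\omega(0)=0$, the vector $\fPF(w)$ does not depend on the choice of minimizer. It is Pareto optimal, because a dominating point would be a minimizer with a different objective vector.

We have $\gap(\bu;w)=h_2(\bu)-wz(\bu)-V(w)$. Minimizing over $w$ gives $h_2(\bu)-\psi(z(\bu))$, which proves \eqref{eq:lift}. In particular, $\fPF(w)=P(z^*(w))$ and
\begin{equation}\label{eq:fenchel}
\gap(\bu_{w'}^*;w)=\psi(z^*(w'))-V(w)-wz^*(w').
\end{equation}
Substituting $V(w)=\psi(z^*(w))-wz^*(w)$ and adding the symmetric identity gives \eqref{eq:area}. Thus $z^*$ is nondecreasing and
\begin{equation}\label{eq:modulus}
\|\fPF(w)-\fPF(w')\|\le\omega\big(|w-w'|\,(z^*(1)-z^*(0))\big),
\end{equation}
which proves continuity.

The line $V(w)+wz$ supports $\psi$ at $z^*(w)$. Hence $\psi$ has slope $0$ to the left of $z^*(0)$ and slope $1$ to the right of $z^*(1)$, and there $P(z)$ is dominated by $\fPF(0)$ or $\fPF(1)$. Together with \eqref{eq:lift}, this shows that the PF is exactly $P([z^*(0),z^*(1)])$. Finally, $P$ is Lipschitz. Wherever it is differentiable at $z^*(w)$, its derivative is $(w-1,w)=\rho(w)\tau(\theta(w))$. Integrating in $z$ gives the last claim. \qed

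\subsection{Proof of Lemma~\ref{lem:stable}}

\emph{Existence.} For fixed $z$, the distance $\|P_\phi(z')-P_\phi(z)\|$ is continuous, strictly increasing, and unbounded in $z'\ge z$. The position at distance $c$ after $z$ is therefore well defined and continuous in $(z,c)$. Taking $N$ such steps from $a$ ends at $a$ when $c=0$ and beyond $b$ when $c$ is large. So some $c^*>0$ ends at $b$. Fix the resulting partition $(\zeta_n)$. Its uniqueness will follow from (i).

\emph{Part (i).} Let $s_n$ and $s_n^*$ be the arc-length coordinates of $P_\phi(z_n)$ and $P_\phi(\zeta_n)$. Put $d_n=s_n-s_n^*$, $D=\max_n|d_n|$, and $\Delta=\max_jc_j-\min_jc_j$. Note that $d_0=d_N=0$.

For the first $n\ge1$ with $d_n\le0$, we have $[s_{n-1},s_n]\subseteq[s_{n-1}^*,s_n^*]$. Both coordinates of the curve are monotone, so $c_n\le c^*$. Symmetrically, some chord is at least $c^*$. Hence $|c_n-c^*|\le\Delta$ for every $n$.

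Now slide the points along the curve by setting $s_n(x)=s_n^*+xd_n$ for $x\in[0,1]$. They remain strictly ordered for $x<1$, and their chords $c_n(x)$ are Lipschitz in $x$. Let $\Theta(s)\in[0,\pi/2]$ be the angle for which $\tau(\Theta(s))$ is the right tangent at arc length $s$. It is nondecreasing by convexity. The direction of a chord lies between the right tangents at its ends, and makes angles $\alpha_n,\beta_n\ge0$ with them, where $\alpha_n+\beta_n=\Theta(s_n(x))-\Theta(s_{n-1}(x))$. For almost every $x$,
\[
c_n'(x)=d_n\cos\beta_n-d_{n-1}\cos\alpha_n .
\]
Since $1-\cos\alpha\le2\alpha/\pi$ on $[0,\pi/2]$, integration over $x$ gives
\[
|d_n-d_{n-1}|\le\Delta+m_nD,\qquad m_n:=\frac2\pi\int_0^1\big(\Theta(s_n(x))-\Theta(s_{n-1}(x))\big)\,dx .
\]
The $m_n$ are nonnegative, and their sum telescopes to at most $1$. Choose $k$ with $|d_k|=D$. One of $\sum_{n\le k}m_n$ and $\sum_{n>k}m_n$ is at most $\frac12$. Summing the inequality over that side gives $D\le N\Delta+D/2$, so $D\le2N\Delta$.

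\emph{Part (ii).} We have $P_{\hat\phi}(\zeta_n)-P_\phi(\zeta_n)=(\hat\phi-\phi)(\zeta_n)\,(1,1)$. So the chords of $(\zeta_n)$ on $P_{\hat\phi}$ lie within $\sqrt2E$ of $c^*$. Part (i), applied to $\hat\phi$, bounds the arc between $P_{\hat\phi}(\zeta_n)$ and $P_{\hat\phi}(\hat\zeta_n)$ by $4\sqrt2NE$. Now apply \eqref{eq:norms}. \qed

\section{Convergence Analysis of SWELL}\label{app:swell}

We begin with the exact-solver variant, which shows the localization argument in its simplest form. The definition of $R$ places $z(\ui)$, $z^*(0)$, and $z^*(1)$ within $R$ of $\min h_2-\min h_1$. Also, $\gap(\ui;w)$ is convex in $w$ and at most $R$ at $w\in\{0,1\}$. Therefore
\begin{equation}\label{eq:R}
z^*(1)-z^*(0)\le2R,\qquad[z^*(0),z^*(1)]\subseteq Z_0,\qquad\gap(\ui;w)\le R\ \text{ for all }w.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main} with an Exact Solver}

The \emph{range} of a weight interval $I=[w,w']$ is $z^*(I)$, and its \emph{area} is $|I|\,|z^*(I)|$. Put $\gamma_t=2^{-t}(z^*(1)-z^*(0))$. Solve at $0$ and $1$, and declare $[0,1]$ \emph{live}.

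In round $t$, let $\phi_t(z)$ be the maximum of $V(w)+wz$ over the solved weights, and let $(\hat\zeta_n)$ be its equal-chord partition of $[z^*(0),z^*(1)]$. If $t=T$, output for each $n$ the solution whose position is nearest to $\hat\zeta_n$. Otherwise, let
\[
\Omega_t=\bigcup_{0<n<N}[\hat\zeta_n-2N\gamma_t,\ \hat\zeta_n+2N\gamma_t].
\]
Discard the live intervals whose range misses $\Omega_t$. Replace each remaining interval of area greater than $\gamma_t/2$ by its two halves, solving at the midpoint.

\emph{Invariant.} We claim that in round $t$ all live intervals have area at most $\gamma_t$, and their ranges cover $\zeta_1^*,\dots,\zeta_{N-1}^*$. This holds for $t=0$. On the range of a live $I=[w,w']$, the function $\psi$ lies below its secant, of slope $m\in I$, and $\phi_t$ lies above the two supporting lines. There,
\[
0\le\psi-\phi_t\le|z^*(I)|\,\frac{(m-w)(w'-m)}{w'-w}\le\frac{\gamma_t}4 .
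\]
Also $\phi_t=\psi$ at $\zeta_0^*$ and $\zeta_N^*$. Lemma~\ref{lem:stable}(ii) gives $|\hat\zeta_n-\zeta_n^*|\le2N\gamma_t$, so no interval covering an interior target is discarded. Bisection at least halves the area, and the claim follows.

\emph{Cost.} Live intervals have disjoint interiors, and so do their ranges. Suppose $k$ bisected intervals have ranges inside $\Omega_t$. By Cauchy--Schwarz,
\[
k\sqrt{\gamma_t/2}\le\sum\sqrt{|I|\,|z^*(I)|}\le\sqrt{1\cdot4N^2\gamma_t},
\]
so $k\le2\sqrt2N$. Every other bisected interval has a range containing a boundary point of $\Omega_t$ together with an adjacent interval outside $\Omega_t$. There are at most $2(N-1)$ of these. Each round thus uses fewer than $5N$ solves.

\emph{Output.} The endpoints are output exactly. For $0<n<N$, we have $\zeta_n^*=z^*(v)$ for some $v$ in a live interval $[w,w']$. By \eqref{eq:area}, $\gap(\bu_v^*;w)\le\gamma_T$, so $|z^*(w)-\zeta_n^*|\le\sqrt2\,\omega(\gamma_T)$. The output position is therefore within $\sqrt2\,\omega(\gamma_T)+4N\gamma_T$ of $\zeta_n^*$. Since $\gamma_T\le\epsilon_T$ and $P$ is $1$-Lipschitz, \eqref{eq:main} follows. The passage from \eqref{eq:main} to \eqref{eq:cv} is given at the end of the next subsection. \qed

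\subsection{Proof of Theorem~\ref{thm:main} with an Inexact Solver}

For a position $z$ and a sector $B$, define
\[
F_{z,B}(w):=\max_{v\in B}\{V(v)+vz\}-V(w)-wz .
\]
This function is convex and nonnegative on $B$.

\begin{definition}[Valid slot]
A slot $(Z,B,J,\bu)$ with $|Z|=N\delta/8$ is \emph{$\delta$-valid} if, for every $z\in Z$, the function $F=F_{z,B}$ satisfies:
\begin{enumerate}[label=(V\arabic*),leftmargin=3em,noitemsep]
\item $F$ has a zero in $J$;
\item $F\le\delta$ on the middle third of $J$;
\item $\gap(\bu;w)\le F(w)+4\delta$ for every $w\in J$.
\end{enumerate}
\end{definition}

Condition (V3) allows the warm start to be poor, but only where $F$ is large.

\begin{lemma}[Refinement]\label{lem:refine}
Given a $\delta$-valid slot, \textsc{Refine} outputs two $(\delta/2)$-valid slots. Every slot in $\mathcal S_t$ is $\delta_t$-valid.
\end{lemma}

\begin{proof}
Fix a half $Z'$ with midpoint $c$ and a position $z\in Z'$. Put $F=F_{z,B}$ and $\hat F_i:=F(v_i)-\gap(\bu_i';v_i)$. By Assumption~\ref{as:solver} and (V3),
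\begin{equation}\label{eq:Fhat}
\tfrac{63}{64}F(v_i)-\tfrac{\delta}{16}\le\hat F_i\le F(v_i).
\end{equation}
Since $|c-z|\le N\delta/32$ and $|v_j-v_i|\le1/N$, the scores satisfy
\begin{equation}\label{eq:score}
\big|(y_j-y_i)-(\hat F_i-\hat F_j)\big|=|(v_j-v_i)(c-z)|\le\tfrac{\delta}{32}.
\end{equation}

\emph{(V1).} Let $w^\circ\in J$ be a zero of $F$, and let $H$ be the convex hull of $w^\circ$ and the middle third of $J$. Then $F\le\delta$ on $H$, and $H$ is at least $24$ grid steps long. By convexity, $F\le\delta/8$ on $H':=w^\circ+(H-w^\circ)/8$. This interval is at least three steps long, so it contains at least three grid points. If $v_i\in H'$, then \eqref{eq:Fhat} and \eqref{eq:score} give, for every $j$,
\[
y_j-y_i\le\tfrac\delta8+\tfrac\delta{16}+\tfrac\delta{32}<\tfrac\delta4 .
\]
So all such $i$ are good, and $i^+-i^-\ge2$. The point $w^\circ\in H'$ is within one step of a grid point of $H'$, and hence $w^\circ\in J'$.

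\emph{(V2).} Let $i$ be good and take $v_j\in H'$. By \eqref{eq:score}, $\hat F_i\le\hat F_j+\frac\delta4+\frac\delta{32}\le\frac{13}{32}\delta$. By \eqref{eq:Fhat}, $F(v_i)\le\frac{64}{63}\cdot\frac{15}{32}\delta<\frac\delta2$. Convexity gives $F\le\delta/2$ on $[v_{i^-},v_{i^+}]$. This interval is at least two steps long, and $J'$ adds at most one step on each side. So it contains the middle third of $J'$.

\emph{(V3).} The function $A(w):=F(w)-\gap(\bu_m';w)$ is affine, because $V(w)$ cancels. It satisfies $A(v_m)=\hat F_m\ge-\delta/16$ and $A(v_{i^\pm})\le F(v_{i^\pm})\le\delta/2$. Since $i^+-i^-\ge2$, we have $i^++1-m\le3(m-i^-)$ and $m-i^-+1\le3(i^+-m)$. Every $w\in J'$ can thus be written as $v_m+x(v_m-v_i)$ with $i\in\{i^-,i^+\}$ and $x\in[0,3]$. Then
\[
A(w)=(1+x)A(v_m)-xA(v_i)\ge-\tfrac{4\delta}{16}-\tfrac{3\delta}2\ge-4\cdot\tfrac\delta2,
\]
which is (V3) at accuracy $\delta/2$.

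It remains to check the initial slots. We have $|Z_0|=2NR=N\delta_0/8$, and (V1) holds because $J=B$. For $z\in Z_0$, the function
\[
V(w)+wz=h_2(\ui)+w(z-z(\ui))-\gap(\ui;w)
\]
varies by at most $2R\le\delta_0$ over a sector, by \eqref{eq:R}. This gives (V2). Condition (V3) also follows from \eqref{eq:R}.
\end{proof}

By (V2) and (V3), every slot in $\mathcal S_t$ satisfies
\begin{equation}\label{eq:lines}
\gap(\bu;w_J)\le5\delta_t,\qquad V(w_J)+w_Jz\le\ell(z)\le\psi(z)+5\delta_t\quad\text{for all }z\in\R .
\end{equation}
Suppose $a<b$, and let $(\zeta_n)$ be the equal-chord partition of $[a,b]$ for $\psi$. A slot \emph{tracks} $n$ if $\zeta_n\in Z$ and $B$ contains a maximizer of $V(w)+w\zeta_n$ over $[0,1]$. For such a slot in $\mathcal S_t$, (V2) gives
\begin{equation}\label{eq:track}
\psi(\zeta_n)-V(w_J)-w_J\zeta_n\le\delta_t .
\end{equation}

\begin{lemma}[No target is lost]\label{lem:track}
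For every $t\le T$ and every $n$, some slot in $\mathcal S_t$ tracks $n$, and $|\hat\zeta_n^{(t)}-\zeta_n|\le48N\delta_t$.
\end{lemma}

\begin{proof}
Every $n$ is tracked at $t=0$, since $[a,b]\subseteq Z_0$ and all sectors are present. Suppose every $n$ is tracked in round $t$. By \eqref{eq:lines} and \eqref{eq:track},
\[
-\delta_t\le\phi_t(\zeta_n)-\psi(\zeta_n)\le5\delta_t,\qquad n=0,\dots,N.
\]
The model $\phi_t$ is a profile, so Lemma~\ref{lem:stable}(ii) with $E=6\delta_t$ gives the distance bound. A slot tracking $n$ also has $\ell(\zeta_n)\ge\psi(\zeta_n)-\delta_t\ge\phi_t(\zeta_n)-6\delta_t$. It therefore passes both tests in line~\ref{line:keep}, and one of its two children tracks $n$.
\end{proof}

\begin{lemma}[Cost of a round]\label{lem:count}
At most $11\,(770(N+1)+N)$ slots are kept in each round.
\end{lemma}

\begin{proof}
Write $\delta=\delta_t$. The cells of round $t$ belong to a dyadic partition of $Z_0$ with mesh $r=N\delta/8$, and each pair $(Z,B)$ occurs at most once. A window of radius $48N\delta=384r$ meets at most $770$ cells. So at most $770(N+1)$ cells occur in kept slots. Number these cells from left to right, and likewise the sectors. Each kept slot then has a distinct label $(i,j)$.

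Consider kept slots labeled $(i,j)$ and $(i+k,j-k)$, where $k\ge1$. Let their lines be $\ell,\ell'$, with slopes $w,w'$, and let $z,z'$ be positions at which they pass the second test in line~\ref{line:keep}. Then $\ell(z)\ge\ell'(z)-6\delta$ and $\ell'(z')\ge\ell(z')-6\delta$. Adding gives $(w-w')(z'-z)\le12\delta$. On the other hand, $w-w'\ge(k-1)/N$ and $z'-z\ge(k-1)r$. Hence $(k-1)^2\le96$, so $k\le10$.

Each value of $i+j$ is therefore shared by at most $11$ kept slots. There are fewer than $770(N+1)+N$ such values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The endpoints take $2T$ calls in $T$ batches. Each refinement round is one batch with $73$ calls per kept slot. Lemma~\ref{lem:count} thus gives the cost.

Write $\delta=\delta_T$, so that $\epsilon_T=5\delta$, and put $e=\sqrt2\,\omega(\epsilon_T)$. Both endpoint solutions have gap at most $\max\{64^{-T}R,\delta\}=\delta$. With \eqref{eq:R}, this gives $|a-z^*(0)|\le e$ and $|b-z^*(1)|\le e$. If $a\ge b$, then $z^*(1)-z^*(0)\le2e$, so $\|\h(\bu^0)-P_n^*\|\le3e\le E_T$ and \eqref{eq:main} holds. Assume now that $a<b$. The gap bound in \eqref{eq:main} is contained in \eqref{eq:lines}.

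\emph{Endpoint error.} Let $\bar\zeta_n$ be the projection of $\zeta_n$ onto $[z^*(0),z^*(1)]$, so that $|\bar\zeta_n-\zeta_n|\le e$. The ordered partition $z^*(0),\bar\zeta_1,\dots,\bar\zeta_{N-1},z^*(1)$ differs from $(\zeta_n)$ by at most $e$ in each entry. Its chords on $P$ thus differ from each other by at most $4e$. Lemma~\ref{lem:stable}(i) gives
\begin{equation}\label{eq:endpoint}
\|P(\zeta_n)-P_n^*\|\le(8N+1)e .
\end{equation}

\emph{Output error.} Let $(Z,B,J,\bu)\in\mathcal S_T$ track $n$. The function $z\mapsto\psi(z)-V(w_J)-w_Jz$ is convex, vanishes at $z^*(w_J)$, and is at most $\delta$ at $\zeta_n$ by \eqref{eq:track}. It is therefore at most $\delta$ at $\bar\zeta_n$, which lies between these positions. Write $\bar\zeta_n=z^*(w')$. By \eqref{eq:fenchel}, $\gap(\bu_{w'}^*;w_J)\le\delta$. Since also $\gap(\bu;w_J)\le5\delta$, we get $|z(\bu)-\bar\zeta_n|\le e$, and hence $|z(\bu)-\zeta_n|\le2e$.

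The output $\bu_n$ is at least as close as $\bu$ to the position $\hat\zeta_n^{(T)}$. By Lemma~\ref{lem:track}, $|z(\bu_n)-\zeta_n|\le2e+96N\delta$. By \eqref{eq:lift} and \eqref{eq:lines}, $\|\h(\bu_n)-P(z(\bu_n))\|\le5\sqrt2\,\delta$. Combining these bounds with \eqref{eq:endpoint} and $N\ge2$ gives
\[
\|\h(\bu_n)-P_n^*\|\le(8N+3)e+(96N+8)\delta\le14N\omega(\epsilon_T)+20N\epsilon_T\le E_T .
\]

\emph{Spacing.} By \eqref{eq:norms}, the common chord $c^*$ of the targets is at least $S/(\sqrt2N)$. By \eqref{eq:main}, every output chord lies in $[(1-x)c^*,(1+x)c^*]$, where $x=2E_T/c^*\le3NE_T/S\le\frac14$. Hence $\CV\le x/(1-x)$ and $\GR-1\le2x/(1-x)$. Both are at most $4x$, which proves \eqref{eq:cv}. Under hidden strong convexity, \eqref{eq:hidden} makes the right side of \eqref{eq:cv} equal to $\Oc(N^22^{-T/2})$, which gives the stated $T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:arc}: Arc-Length Accuracy}\label{app:arc}

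Put $e=\omega(\epsilon_T)$ and $d=\pi/(2Q)$. Let $\sigma$ denote \eqref{eq:sigma} evaluated with exact solutions, and let $\Psi:=\sigma/\sigma(1)$.

\paragraph{Discretization Error.}
By Lemma~\ref{lem:graph}, $d\sigma=k(\theta(w))\,ds$, where $k(\theta)=\cos(\theta-(i+\frac12)d)$ on $[id,(i+1)d]$. Put $\beta:=\sec(d/2)-1$. Since $(\sec x-1)/x^2$ is increasing, $\beta\le(\sqrt2-1)/Q^2$. From $(1+\beta)^{-1}\le k\le1$ we obtain $\sigma(1)\ge S/\sqrt2$ and, for all $w,w'$,
\begin{equation}\label{eq:relative}
\big|(\Phi(w')-\Phi(w))-(\Psi(w')-\Psi(w))\big|\le\beta\,|\Psi(w')-\Psi(w)|.
\end{equation}
In particular, $\|\Phi-\Psi\|_\infty\le\beta\le1/(2Q^2)$.

\paragraph{Optimization Error.}
Each objective vector in \eqref{eq:sigma} has error at most $e$. Summation by parts gives
\begin{equation}\label{eq:abel}
|\hat\sigma(w)-\sigma(w)|\le e\Big(2+\sum_j\|\tau_{j+1}-\tau_j\|\Big)\le(2+\tfrac\pi2)e\le4e .
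\end{equation}
The bisection interval $[w^-,w^+]$ therefore always satisfies $\sigma(w^-)\le q_n\sigma(1)+8e$ and $\sigma(w^+)\ge q_n\sigma(1)-8e$. After $T$ steps, \eqref{eq:norms}, \eqref{eq:modulus}, and \eqref{eq:R} give $\sigma(w^+)-\sigma(w^-)\le\sqrt2\,\omega(2^{1-T}R)\le\sqrt2\,e$. Hence
\[
|\Psi(w_n)-q_n|\le(8+\sqrt2)\sqrt2\,e/S\le14e/S .
\]
This proves the first position bound. For $q_n=n/N$, combining it with \eqref{eq:relative} gives $\mathcal R\le\beta+28(1+\beta)Ne/S\le\beta+N\nu$.

\paragraph{The Smooth Case.}
Suppose $\Phi'$ is $l$-Lipschitz. It has mean $1$, so $\Phi'\le1+l$. Since $\theta'=\rho^{-2}$, the density of $\Phi$ with respect to $\theta$ is $r=\rho^2\Phi'$. The function $\rho^2$ is at most $1$ and has total variation $1$. Thus $\sup r+\mathrm{TV}(r)\le3(1+l)$.

The function $k$ has the same mean $\bar k$ on every grid interval, and $|k-\bar k|\le d^2/8$. So $K(\theta):=\int_0^\theta(k-\bar k)$ vanishes at the grid angles, and $|K|\le d^3/16\le1/(4Q^3)$. Integration by parts gives
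\[
\Big|\frac{\sigma(w)}S-\bar k\,\Phi(w)\Big|=\Big|\int_0^{\theta(w)}r\,dK\Big|\le\frac{3(1+l)}{4Q^3}.
\]
Using this at $w$ and at $1$, with $\sigma(1)\ge S/\sqrt2$, we get
\[
|\Psi(w)-\Phi(w)|=\frac{|\sigma(w)-\Phi(w)\sigma(1)|}{\sigma(1)}\le2\sqrt2\cdot\frac{3(1+l)}{4Q^3}\le\frac{3(1+l)}{Q^3}.
\]
This proves the second position bound.

For the CDF bound we may assume $8e\le\sigma(1)$, since otherwise $\nu>1$. Then \eqref{eq:abel} gives $\hat\sigma(1)\ge\sigma(1)/2$ and $|\hat\sigma(\bar w_i)/\hat\sigma(1)-\Psi(\bar w_i)|\le16e/\sigma(1)\le\nu$. The error of $\hat\Phi$ at each grid weight is thus at most $\beta+\nu$. Since $\theta'\ge1$, the grid weights are at most $d$ apart, and linear interpolation adds at most $ld^2/8\le l/(2Q^2)$. \qed

\section{Proof of Theorem~\ref{thm:lower}: Lower Bounds}\label{app:lower}

For problem~\eqref{eq:family}, we have $V=-W$ and $u_w^*=z^*(w)=W'(w)$ on $[0,1]$, and $\psi=W^\star$ on $[z^*(0),z^*(1)]=[0,1]$. The answer to a query at $w$ is determined by $W(w)$ and $W'(w)$. Also $s(w)=\int_0^w\rho W''$ and $1/\sqrt2\le S\le1$.

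Let $W_0(w)=w^2/2$. Fix a $C^\infty$ function $\chi:\R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. Fix $\eta\in(0,\frac14]$ so small that $4\eta|\chi''|\le\frac12$ and the two functions $\chi_\pm(x):=\chi(x)(\mp\eta x+\eta^2/2)$ satisfy $|\chi_\pm''|\le\frac12$. Put $\lambda=\eta/2$.

\paragraph{Part (i).}
The adversary keeps the target points fixed and hides the weights that produce them. Let $(\zeta_n^*)$ be the equal-chord partition for $W_0$. By \eqref{eq:norms}, its steps are at least $1/(\sqrt2N)$. For $0<n<N$, the adversary maintains disjoint intervals $I_n=[m_n-r_n,m_n+r_n]\subset(0,1)$ that contain no past query, and a function $W\in\mathcal W$ with
\begin{equation}\label{eq:adversary}
W(w)=\zeta_n^*w-\tfrac12(\zeta_n^*)^2+\tfrac12(w-m_n)^2\qquad\text{on }I_n .
\end{equation}
Initially $W=W_0$, $m_n=\zeta_n^*$, and $r_n=1/(3N)$.

Suppose a query falls in $I_n$. The two closed intervals with centers $m_n\pm\eta r_n$ and radius $\lambda r_n$ are disjoint, so one of them misses the query. For that sign, the adversary adds $r_n^2\chi_\pm((w-m_n)/r_n)$ to $W$, replaces $I_n$ by the chosen interval, and then answers. The change is supported in the old $I_n$, where $W''=1$. So $W$ stays in $\mathcal W$ and past answers remain correct. On the new interval the cutoff equals $1$, and completing the square restores \eqref{eq:adversary}. All other queries are answered with the current $W$.

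By \eqref{eq:adversary}, the final $W$ has $W'(m_n)=\zeta_n^*$ and $\psi(\zeta_n^*)=m_n\zeta_n^*-W(m_n)=\frac12(\zeta_n^*)^2$, exactly as for $W_0$. So $(\zeta_n^*)$ is still the equal-chord partition. Some $I_n$ was replaced at most $Q/(N-1)$ times, and hence $r_n\ge\lambda^{Q/(N-1)}/(3N)$. Every received solution has position at least $r_n$ away from $\zeta_n^*$, and so lies at arc distance at least $r_n/\sqrt2$ from $P_n^*$.

If the output has $\GR=1+\varepsilon$, its chords differ by at most $\varepsilon\min_jc_j\le\varepsilon/N$. Lemma~\ref{lem:stable}(i) gives $r_n/\sqrt2\le2\varepsilon$. Since $6\sqrt2<9$, this proves (i).

\paragraph{Parts (ii) and (iii).}
Run the wrapper on $W_0$. Divide $[0,\frac16]$ into $2Q$ intervals of length $d=1/(12Q)$. Choose $Q$ of them with no query in their interiors, and let $x_1,\dots,x_Q$ be their midpoints. For $k\in\{2,3\}$, put
\[
W_1=W_0+b,\qquad b(w):=\eta d^k\sum_{i=1}^Q\chi\big(2(w-x_i)/d\big).
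\]
Then $W_1\in\mathcal W$, and the wrapper has the same output on $W_0$ and $W_1$. For $k=3$, the derivative $W_1'''$ is bounded by an absolute constant, so both problems have $l_0$-Lipschitz $\Phi'$ for an absolute $l_0$. Using subscripts for the two problems, integration by parts gives
\begin{equation}\label{eq:bump}
s_1(w)-s_0(w)=\int_0^w\rho\,b''=\rho(w)b'(w)-\rho'(w)b(w)+\int_0^w\rho''b .
\end{equation}
Here $|\rho'|\le1$ and $\rho''=\rho^{-3}\in[1,2\sqrt2]$. Thus $\xi:=\int_0^1\rho''b$ lies in $[\eta d^k/24,\ \eta d^k]$, and $s_1-s_0=\xi$ on $[\frac16,1]$.

For (ii), let $w$ be the output. We may assume $|\Phi_0(w)-q|\le\frac1{12}$, since otherwise $W_0$ proves the claim. Then $\frac14\le\Phi_0(w)\le\frac34$, and $w\ge s_0(w)\ge1/(4\sqrt2)>\frac16$. Therefore
\[
\Phi_1(w)-\Phi_0(w)=\frac{\xi\,(1-\Phi_0(w))}{s_1(1)}\ge\frac\xi4 .
\]
On one of the two problems, the error is at least $\xi/8=\Omega(Q^{-k})$.

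For (iii), take $k=3$. Since $|\chi'|\ge2$ somewhere, there is a weight $w$ with $|b'(w)|\ge4\eta d^2$. By \eqref{eq:bump} and $d\le\frac1{12}$,
\[
|\Phi_1(w)-\Phi_0(w)|=\frac{|s_1(w)-s_0(w)-\xi\Phi_0(w)|}{s_1(1)}\ge2\sqrt2\,\eta d^2-3\eta d^3\ge2\eta d^2 .
\]
On one of the two problems, the CDF error is at least $\eta d^2=\Omega(Q^{-2})$. \qed

\section{Limitations}

Our results concern two objectives and linear scalarization. They do not cover the higher-dimensional or nonconvex fronts treated by SURFACE, or stochastic inner solvers. We count solver calls and treat the planar computation of an equal-chord partition of an explicit polygon as exact. The exact-solver variant uses fewer than $5N$ solves per round, but our unoptimized worst-case bound for Algorithm~\ref{alg:swell} is close to $10^6N$ calls per round. We have not evaluated either method experimentally. The lower bounds apply to deterministic wrappers and do not restrict methods with other access to the objectives.

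\end{document}
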